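\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{Stochastic Monotonicity of the Non-Hermitian\\
BBP Transition for Complex Ginibre Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
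Let $X_N$ be an $N\times N$ complex Ginibre matrix and $u$ a unit
vector. We ask whether a stronger spike in $X_N+\sigma uu^*$ moves the
edge of the spectrum outward, as it does in the Hermitian model.
Sample by sample it does not: at $\sigma=0$ the rightmost eigenvalue
starts moving left with probability tending to $1/2$.
In distribution it does, for every $N$.
\textbf{(a)} The largest real part of an eigenvalue, even after
subtracting $\sigma/N$, is stochastically nondecreasing in
$\sigma\ge0$. More generally, for a complex elliptic Ginibre matrix $X$
and a traceless Hermitian $B$, the vector of real parts of the
eigenvalues of $X+\sigma B$ is stochastically nondecreasing in
$\sigma\ge0$ for the majorization order.
\textbf{(b)} For every matrix $B$, the spectral radius of $X+\sigma B$
is stochastically nondecreasing in $|\sigma|$ if $X$ is circularly
symmetric complex Gaussian, or has independent complex entries with
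radially nonincreasing densities. In particular, no deterministic shift
makes a complex Ginibre spectrum more likely to lie in a given centered
disk.
\textbf{(c)} Examples of size two show that the monotonicity of the
largest real part can fail for $\sigma<0$ or for skew-Hermitian $B$, and
that (b) can fail for real Gaussian entries.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_N$ have i.i.d.\ $\mathcal{CN}(0,1/N)$ entries, let $u\in\C^N$ be
a unit vector, and put
\[
  M_N(\sigma)=\max_i\Real\lambda_i(X_N+\sigma uu^*).
\]
The variable $M_N(0)$ has Gumbel fluctuations on the scale
$(2N\ln N)^{-1/2}$ \citep{bender2010,cesx2022}. For fixed $\sigma>1$ an
outlier appears near $\sigma$ \citep{tao2013,bc2016}, and the local edge
statistics up to and including $\sigma=1$ were found by \citet{lz2022}.
The starting point of this note is the paper of \citet{wu2026}, whose
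main theorem states that a fixed spike $0\le\sigma<1$ leaves the Gumbel
limit unchanged.

These results describe the phases as $N\to\infty$. They leave open a
more basic question: \emph{does a stronger spike push the edge of the
spectrum further out?} For Hermitian matrices the answer is Weyl's
monotonicity theorem. Its proof uses the variational principle, which is
not available here. The inequality of \citet{anderson1955} for shifted
Gaussian measures does not apply either, because the matrices with
spectrum in a given half-plane or disk do not form a convex set.

We show that the answer is negative for individual samples and positive
in distribution. The positive results hold at every $N$ and cover the
subcritical, critical and supercritical ranges at once.

\subsection{Main Results}

For an $N\times N$ matrix $A$, let $x_1(A)\ge\dots\ge x_N(A)$ be the real
parts of its eigenvalues, and write $M(A)=x_1(A)$. Let $\rho_k(A)$ be the
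product of the $k$ largest moduli of its eigenvalues, so that
$\rho=\rho_1$ is the spectral radius. A family of real random variables
$Y_\sigma$ is \emph{stochastically nondecreasing} if
$\Prob(Y_\sigma\le t)$ is nonincreasing in $\sigma$ for every $t$.

The complex elliptic Ginibre matrix is
\begin{equation}\label{eq:elliptic}
  X=\sqrt a\,W_1+\ii\sqrt{1-a}\,W_2,\qquad 0<a<1,
\end{equation}
where $W_1,W_2$ are independent GUE matrices with density proportional
to $e^{-N\Tr W^2/2}$. The choice $a=1/2$ gives $X_N$.

\begin{theorem}[Monotonicity of the real parts]\label{thm:real}
Let $N\ge1$, let $X$ be as in \eqref{eq:elliptic}, and let $B$ be a
deterministic Hermitian matrix.
\begin{enumerate}[label=(\alph*)]
\item For $0\le\sigma\le\sigma'$ there are random matrices $A,A'$ on one
probability space, distributed as $X+\sigma B$ and $X+\sigma'B$, such
that almost surely
\[
  \sum_{i=1}^k x_i(A')\ \ge\ \sum_{i=1}^k x_i(A)
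  +k\,(\sigma'-\sigma)\,\frac{\Tr B}{N},
  \qquad k=1,\dots,N,
\]
with equality for $k=N$.
\item $M(X+\sigma B)$ is stochastically nondecreasing in $\sigma\ge0$ if
and only if $\Tr B\ge0$.
\item In the spiked Ginibre model, for $0\le\sigma<\sigma'$ and $t\in\R$,
\begin{equation}\label{eq:spike}
  \Prob\bigl(M_N(\sigma')\le t\bigr)
  \le\Prob\Bigl(M_N(\sigma)\le t-\frac{\sigma'-\sigma}{N}\Bigr)
  <\Prob\bigl(M_N(\sigma)\le t\bigr).
\end{equation}
No coefficient larger than $1/N$ makes this true for all
$\sigma,\sigma',t$.
\end{enumerate}
\end{theorem}

There is no condition on the rank, norm or definiteness of $B$. For the
moduli we can also drop the assumptions that $B$ is Hermitian and that
the noise is Gaussian. Call a function $V$ on $\C^n$ \emph{circular} if
$V(e^{\ii\theta}z)=V(z)$ for all real $\theta$. We abbreviate
plurisubharmonic to \emph{psh}.

\begin{theorem}[Monotonicity of the moduli]\label{thm:mod}
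Let $X$ be an $N\times N$ random matrix of one of the following types.
\begin{enumerate}[label=(\roman*)]
\item $X$ is a complex-linear image of a standard complex Gaussian
vector.
\item The entries are independent, and the law of each is a mixture of
$\delta_0$ and a density on $\C$ that is a nonincreasing function of
$|z|$. The laws may differ from entry to entry.
\item $X$ has density $e^{-V}$ on $\C^{N\times N}$, with $V$ circular and
psh.
\end{enumerate}
Then for every deterministic $B\in\C^{N\times N}$ and all
$r_1,\dots,r_N\in[0,\infty]$,
\[
  \Prob\bigl(\rho_k(X+\sigma B)\le r_k\ \text{ for }k=1,\dots,N\bigr),
  \qquad\sigma\in\C,
\]
is a nonincreasing function of $|\sigma|$. In particular
$\rho(X+\sigma B)$ is stochastically nondecreasing in $|\sigma|$.
\end{theorem}

Type (ii) needs no moments and includes sparse and band matrices. Below,
$\Gamma_k$ denotes a Gamma variable of shape $k$ and scale one.

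\begin{corollary}[Optimal bound and entrywise comparison]\label{cor:mod}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $N$ and $r>0$,
\[
  \max_{B\in\C^{N\times N}}\Prob\bigl(\rho(X_N+B)\le r\bigr)
  =\prod_{k=1}^N\Prob(\Gamma_k\le Nr^2).
\]
\item If $X$ is of type \textup{(ii)}, the spectral radius of the matrix
$(t_{ij}X_{ij})$ is stochastically nondecreasing in each of the
deterministic weights $t_{ij}\ge0$.
\end{enumerate}
\end{corollary}

The last theorem rules out four natural extensions.

\begin{theorem}[Failures of monotonicity]\label{thm:fail}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The derivative of $\sigma\mapsto M_N(\sigma)$ at $0$, taken with
$X_N$ fixed, satisfies $\Prob(M_N'(0)<0)\to1/2$ as $N\to\infty$.
\item $M_2(\sigma)$ is not stochastically nondecreasing on
$(-\infty,0]$. Thus an inequality $B\le B'$ between Hermitian matrices
need not make $M(X_N+B')$ dominate $M(X_N+B)$ in law.
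\item For the traceless skew-Hermitian matrix $B=\diag(\ii,-\ii)$, the
mean $\E M(X_2+\sigma B)$ equals $3/(4\sqrt\pi)$ at $\sigma=0$ and tends
to $1/(2\sqrt\pi)$ as $\sigma\to\infty$.
\item If $X$ is $2\times2$ with i.i.d.\ real standard Gaussian entries
and $B=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, then
for $\sigma>0$,
\[
  \lim_{r\to\infty}
  \frac{\Prob(\rho(X+\sigma B)>r)}{\Prob(\rho(X)>r)}
  =e^{-\sigma^2/2}<1.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:real} is proved in Sections~\ref{sec:rep}
and~\ref{sec:real}, Theorem~\ref{thm:mod} and its corollary in
Section~\ref{sec:mod}, and Theorem~\ref{thm:fail} in
Section~\ref{sec:fail}. No result of \citet{wu2026} is used.

\section{The Real Parts: Schur Form and Hermitian Representation}
\label{sec:rep}

In this section and the next, $B$ is Hermitian and $c=1-a$. We multiply
$X$ and $B$ by $\sqrt N$, which does not affect Theorem~\ref{thm:real}.
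A GUE matrix $W$ then has density proportional to $e^{-\Tr W^2/2}$.
Write $\Delta$ for the Vandermonde determinant and $\dd U$ for Haar
measure on the unitary group. For a unitary $U$, set
\[
  b_i=(U^*BU)_{ii},\qquad
  w_{ij}=|(U^*BU)_{ij}|^2,\qquad
  w=\sum_{i<j}w_{ij}.
\]

\subsection{The Joint Law}

\begin{lemma}[Hermitian representation]\label{lem:rep}
Let $Q_\sigma$ be the probability measure on triples
$(x,\mu,U)\in\R^N\times\R^N\times U(N)$ proportional to
\begin{equation}\label{eq:Q}
  \Delta(\mu)^2\,e^{-|\mu-x|^2/(2c)}\;
  e^{-|x-\sigma b|^2/(2a)-\sigma^2w}\,\dd x\,\dd\mu\,\dd U.
\end{equation}
Under $Q_\sigma$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $x$ has the law of the real parts of the eigenvalues of
$X+\sigma B$, in uniformly random order.
\item $U\diag(\mu)U^*$ has the law of $W+\sigma B$, and
\begin{equation}\label{eq:rep}
  x=a\mu+c\sigma b+\sqrt{ac}\,g,
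\end{equation}
where $g$ is a standard Gaussian vector in $\R^N$ independent of
$(\mu,U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Schur coordinates.}
Write $A=X+\sigma B=H+\ii K$ with $H,K$ Hermitian. The density of $A$ is
proportional to $\exp(-\Tr(H-\sigma B)^2/(2a)-\Tr K^2/(2c))$. Put
$A=U(\diag(\lambda)+T)U^*$, with $T$ strictly upper triangular and
$\lambda=x+\ii y$. Lebesgue measure becomes a constant times
$|\Delta(\lambda)|^2\,\dd\lambda\,\dd T\,\dd U$ \citep{mehta2004}, and the
exponent becomes
\[
  -\frac{|x-\sigma b|^2}{2a}-\frac{|y|^2}{2c}
  -\sum_{i<j}\left(\frac{|T_{ij}/2-\sigma(U^*BU)_{ij}|^2}{a}
  +\frac{|T_{ij}/2|^2}{c}\right).
\]
Since $a+c=1$, integrating over $T_{ij}$ leaves a constant times
$e^{-\sigma^2w_{ij}}$.

\step{Step 2: The imaginary parts.}
The polynomial $\Delta$ is harmonic, since its Laplacian is antisymmetric
and of lower degree. Fix $x$ and expand $\Delta(x+y)=\sum_kh_k(y)$ into
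parts homogeneous of degree $k$ in $y$. The $h_k$ are real and harmonic,
so they are orthogonal on every centered sphere. As
$\Delta(x+\ii y)=\sum_k\ii^kh_k(y)$, we get
\[
  \int|\Delta(x+\ii y)|^2e^{-|y|^2/(2c)}\dd y
  =\sum_k\int h_k(y)^2e^{-|y|^2/(2c)}\dd y
  =\int\Delta(x+y)^2e^{-|y|^2/(2c)}\dd y.
\]
The substitution $\mu=x+y$ proves (a).

\step{Step 3: Completing the square.}
We have
\[
  \frac{|\mu-x|^2}{2c}+\frac{|x-\sigma b|^2}{2a}+\sigma^2w
  =\frac{|x-a\mu-c\sigma b|^2}{2ac}
  +\frac12\Tr\bigl(U\diag(\mu)U^*-\sigma B\bigr)^2,
\]
because the last term equals $|\mu-\sigma b|^2/2+\sigma^2w$. Part (b)
now follows from Weyl's integration formula for Hermitian matrices.
\end{proof}

If $B\ge0$, then \eqref{eq:rep} and Weyl's monotonicity theorem already
compare any $\sigma>0$ with $\sigma=0$. They do not compare two positive
strengths, because the overlaps $b_i$ are not monotone in $\sigma$ and
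need not be ordered like the $\mu_i$. The remedy is to condition on $x$.

\subsection{Conditional Signs}

We write $\E_\sigma$ for expectation under $Q_\sigma$.

\begin{lemma}[Conditional independence and signs]\label{lem:sign}
Let $\sigma\ge0$. Under $Q_\sigma$, the variables $\mu$ and $U$ are
conditionally independent given $x$, and for $i\ne j$,
\[
  (x_i-x_j)\,\E_\sigma[\,b_i-b_j\mid x\,]\ge0,
  \qquad
  (x_i-x_j)\,\E_\sigma\Bigl[\frac1{\mu_i-\mu_j}\Bigm|x\Bigr]\ge0.
\]
\end{lemma}

\begin{proof}
For fixed $x$, the measure \eqref{eq:Q} is proportional to the product
of
\[
  e^{\langle x,\mu\rangle/c}\,
  \Delta(\mu)^2e^{-|\mu|^2/(2c)}\,\dd\mu
  \qquad\text{and}\qquad
  e^{\sigma\langle x,b\rangle/a}\,
  e^{-\sigma^2|b|^2/(2a)-\sigma^2w}\,\dd U.
\]
This gives the independence. Permuting the columns of $U$ permutes $b$
and preserves $w$ and $\dd U$. Hence the conditional laws of $\mu$ and of
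$b$ are both proportional to measures of the form
$e^{\theta\langle x,v\rangle}\nu(\dd v)$, with $\theta\ge0$ and $\nu$
permutation invariant.

Let $\tilde x$ be obtained from $x$ by replacing $x_i$ and $x_j$ with
their mean. For odd $h$, averaging over the exchange of $v_i$ and $v_j$
gives
\begin{equation}\label{eq:sinh}
  \int h(v_i-v_j)\,e^{\theta\langle x,v\rangle}\nu(\dd v)
  =\int h(v_i-v_j)\,
  \sinh\frac{\theta(x_i-x_j)(v_i-v_j)}2\;
  e^{\theta\langle\tilde x,v\rangle}\nu(\dd v).
\end{equation}
If $h\ge0$ on $(0,\infty)$, the right side multiplied by $x_i-x_j$ is
nonnegative. Take $h(t)=t$ for $b$, and $h(t)=1/t$ for $\mu$. In the
second case the factor $\Delta(\mu)^2$ makes the integral absolutely
convergent.
\end{proof}

\section{Monotonicity of the Real Parts}\label{sec:real}

\subsection{A Variation Formula in Law}

The next formula says that the law of the real parts evolves as if they
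had a common drift $\Tr B/N$ and repelled each other in pairs.

\begin{proposition}[Pairwise repulsion]\label{prop:var}
Let $\psi\in C^1(\R^N)$ be symmetric and bounded, with bounded gradient.
For $0\le\sigma_1\le\sigma_2$,
\[
  \E_{\sigma_2}\psi(x)-\E_{\sigma_1}\psi(x)
  =\int_{\sigma_1}^{\sigma_2}\E_\sigma\biggl[
  \frac{\Tr B}N\sum_i\partial_i\psi(x)
  +\sum_{i<j}J_{ij}\,(\partial_i-\partial_j)\psi(x)\biggr]\dd\sigma,
\]
where
\[
  J_{ij}=\frac1N\,\E_\sigma[\,b_i-b_j\mid x\,]
  +2c\sigma\,\E_\sigma[\,w_{ij}\mid x\,]\;
  \E_\sigma\Bigl[\frac1{\mu_i-\mu_j}\Bigm|x\Bigr]
\]
satisfies $(x_i-x_j)J_{ij}\ge0$.
\end{proposition}

\begin{proof}
\textit{Step 1: Differentiating the Hermitian model.}
Take one GUE matrix $W$ and one independent Gaussian vector $g$ for all
$\sigma$. By Rellich's theorem \citep[Chapter~II]{kato1995}, the
eigenvalues $\mu_i(\sigma)$ of $W+\sigma B$ and a unitary matrix
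$U(\sigma)$ of eigenvectors can be chosen real-analytic in $\sigma$. We
label them by their order at $\sigma=0$. Almost surely the discriminant
is a nonzero polynomial in $\sigma$, so the spectrum is simple except at
finitely many $\sigma$. Away from these values, first and second order
perturbation theory give
\begin{equation}\label{eq:hadamard}
  \mu_i'=b_i,\qquad
  b_i'=2\sum_{j\ne i}\frac{w_{ij}}{\mu_i-\mu_j}.
\end{equation}
Define the analytic path $x(\sigma)$ by \eqref{eq:rep}. Then
$x_i'=b_i+c\sigma b_i'$, and so
\begin{equation}\label{eq:path}
  \frac{\dd}{\dd\sigma}\psi(x)
  =\sum_ib_i\,\partial_i\psi(x)
  +2c\sigma\sum_{i<j}\frac{w_{ij}}{\mu_i-\mu_j}\,
  (\partial_i-\partial_j)\psi(x).
\end{equation}

\step{Step 2: Taking expectations.}
Both $\psi(x)$ and the right side of \eqref{eq:path} are unchanged by a
simultaneous relabeling of $(x,\mu,U)$ and by the choice of eigenvector
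phases. By Lemma~\ref{lem:rep}(b), their expectations can therefore be
computed under $Q_\sigma$. For $\sigma$ in a bounded interval,
\eqref{eq:path} is at most $C(1+\sum_{i<j}|\mu_i-\mu_j|^{-1})$ in absolute
value, and the density of $\mu$ is at most
$C\Delta(\mu)^2e^{-|\mu|^2/4}$. So we may integrate \eqref{eq:path} in
$\sigma$ and apply Fubini's theorem.

\step{Step 3: Conditioning on $x$.}
Since $\sum_ib_i=\Tr B$,
\[
  \sum_ib_i\,\partial_i\psi
  =\frac{\Tr B}N\sum_i\partial_i\psi
  +\frac1N\sum_{i<j}(b_i-b_j)(\partial_i-\partial_j)\psi.
\]
Now condition on $x$. As $w_{ij}$ is a function of $U$,
Lemma~\ref{lem:sign} factorizes the conditional expectation of
$w_{ij}/(\mu_i-\mu_j)$. This gives the formula. The sign of $J_{ij}$
follows from the same lemma and $w_{ij}\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

Recall that $x\prec x'$ (majorization) means that, for each $k$, the sum
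of the $k$ largest entries of $x$ is at most the corresponding sum for
$x'$, with equality for $k=N$. A function is \emph{Schur-convex} if it is
nondecreasing for $\prec$. Such a function is symmetric.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
\textit{Step 1: Smoothing.}
Let $\psi$ be bounded, Borel and Schur-convex, and put
$\psi_\epsilon(x)=\E\psi(x+\epsilon g)$. This function is smooth and
symmetric, with bounded gradient. If $v_i=v_j$, then
$t\mapsto\psi(v+t(e_i-e_j))$ is even and nondecreasing in $|t|$.
Averaging over the component of $g$ orthogonal to $e_i-e_j$ preserves
this property. So does averaging over the parallel component: up to a
constant and a null set, a function of $t$ with this property is a
positive mixture of indicators $\mathbf 1_{\{|t|>r\}}$, and the Gaussian
convolution of each of these is even and nondecreasing in $|t|$. Hence
\begin{equation}\label{eq:schur}
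  (x_i-x_j)(\partial_i-\partial_j)\psi_\epsilon(x)\ge0.
\end{equation}

\step{Step 2: Part (a).}
Replacing $B$ by $B-(\Tr B/N)I$ only translates the spectrum, so we may
assume $\Tr B=0$. By Proposition~\ref{prop:var} and \eqref{eq:schur},
$\E_\sigma\psi_\epsilon(x)$ is nondecreasing in $\sigma\ge0$. As
$\epsilon\to0$, we have $\psi_\epsilon\to\psi$ boundedly and almost
everywhere, and $x$ has a density. So $\E_\sigma\psi(x)$ is nondecreasing
too.

We use Strassen's theorem in the form of \citet[Theorem~1]{kko1977}: if
two laws on a Polish space with a closed partial order are ordered on all
bounded nondecreasing Borel functions, then they have an ordered
coupling. Apply it to $\prec$ on $\{x_1\ge\dots\ge x_N\}$. Sampling $A$
and $A'$ from their conditional laws given the real parts proves (a).

\step{Step 3: Parts (b) and (c).}
The case $k=1$ of (a) gives the sufficiency in (b) and the first
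inequality in \eqref{eq:spike}. The second inequality is strict because
$M_N(\sigma)$ gives positive probability to every nonempty open interval.

For fixed $t$, the map $B\mapsto\Prob(M(X+B)\le t)$ is a Gaussian
convolution, hence smooth. It is invariant under unitary conjugation, so
its differential at $0$ on Hermitian matrices is a multiple of the trace.
Testing on $B=I$ gives
\[
  \frac{\dd}{\dd\sigma}\Big|_{\sigma=0}
  \Prob\bigl(M(X+\sigma B)\le t\bigr)=-\frac{\Tr B}N\,p(t),
\]
where $p$ is the density of $M(X)$. At a point with $p(t)>0$, this proves
the necessity in (b) and the optimality of $1/N$ in (c).
\end{proof}

\subsection{Resonance Widths}

The limit $a\to0$ is the model $W+\ii\sigma B$ of chaotic scattering. For
$B=uu^*$ the imaginary parts of the eigenvalues, called widths, are
nonnegative and sum to $\sigma$. At strong coupling one eigenvalue takes
almost all of this sum. The effect is known as resonance trapping; see
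\citet{fkp2023} for its large-$N$ description. The next corollary shows
that the share of the broadest resonance is stochastically nondecreasing
in $\sigma$ at every $N$.

\begin{corollary}[Monotone resonance trapping]\label{cor:res}
Let $W$ be a GUE matrix, let $B$ be Hermitian, and let $y(\sigma)$ be the
vector of imaginary parts of the eigenvalues of $W+\ii\sigma B$. For
bounded continuous Schur-convex $\psi$, the expectation
$\E\psi(y(\sigma)/\sigma)$ is nondecreasing in $\sigma>0$.
\end{corollary}

\begin{proof}
We have $W+\ii\sigma B=\ii(\sigma B-\ii W)$. Letting $a\to0$ in
Lemma~\ref{lem:rep} shows that $y(\sigma)/\sigma$ has the law of $b$, up
to ordering. By \eqref{eq:hadamard},
\[
  \frac{\dd}{\dd\sigma}\psi_\epsilon(b)
  =2\sum_{i<j}\frac{w_{ij}}{\mu_i-\mu_j}\,
  (\partial_i-\partial_j)\psi_\epsilon(b),
\]
and we may take expectations as in Proposition~\ref{prop:var}. Given
$U$, the density of $\mu$ is proportional to
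$e^{\sigma\langle b,\mu\rangle}\Delta(\mu)^2e^{-|\mu|^2/2}$. By
\eqref{eq:sinh} and \eqref{eq:schur}, with $b$ in place of $x$, every
summand has nonnegative conditional expectation given $U$. Let
$\epsilon\to0$.
\end{proof}

\section{Monotonicity of the Moduli}\label{sec:mod}

Although $\rho$ is not convex, it is circular and psh. We show that these
two properties suffice for an inequality of Anderson's type.

The input is the $L^2$ estimate of
\citet[Theorem~2.2.1$'$]{hormander1965}, which after a rescaling of
coordinates reads as follows. Let $\varphi$ be smooth on $\C^m$, and let
$\varphi-\sum_j\kappa_j|\zeta_j|^2$ be psh for some constants
$\kappa_j>0$. For each $\bar\partial$-closed form
$\alpha=\sum_j\alpha_j\,\dd\bar\zeta_j$ with coefficients in
$L^2(e^{-\varphi})$, there is a function $F$ with
\begin{equation}\label{eq:horm}
  \bar\partial F=\alpha,\qquad
  \int|F|^2e^{-\varphi}\le
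  \sum_j\frac1{\kappa_j}\int|\alpha_j|^2e^{-\varphi}.
\end{equation}
In this section $\zeta=(s,z)\in\C\times\C^n$, and circular refers to the
\emph{simultaneous} rotation of $s$ and $z$.

\subsection{A Moment Inequality}

\begin{lemma}[Moment ratios]\label{lem:mom}
Let $\Phi$ be smooth, circular and psh on $\C\times\C^n$, and let
$\kappa,\epsilon>0$. Put $\varphi=\Phi+\kappa|s|^2+\epsilon|z|^2$. In the
norm of $L^2(e^{-\varphi})$,
\[
  \|s^{k+1}\|^2\le\frac{k+1}\kappa\,\|s^k\|^2,\qquad k=0,1,2,\dots
\]
\end{lemma}

\begin{proof}
The submean inequality on complex lines through the origin gives
$\Phi\ge\Phi(0)$. So all polynomials in $\zeta,\bar\zeta$ lie in
$L^2(e^{-\varphi})$. Let $\mathcal H_k$ be the finite-dimensional space of
holomorphic polynomials in $\zeta$ that are homogeneous of degree $k$, and
put
\[
  m_k=\sup\{\|sf\|^2:f\in\mathcal H_k,\ \|f\|\le1\},
\]
with $\mathcal H_{-1}=\{0\}$ and $m_{-1}=0$. It suffices to prove
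$m_k\le m_{k-1}+1/\kappa$. Take $f\in\mathcal H_k$ with $\|f\|\le1$ and set
$v=\bar sf$, so that $\|v\|=\|sf\|$.

\step{Step 1: The distance from $v$ to $\mathcal H_{k-1}$.}
We have $\bar\partial v=f\,\dd\bar s$. By \eqref{eq:horm} there is $F$
with $\|F\|^2\le1/\kappa$ such that $v-F$ is entire. Define
\[
  (\Pi h)(\zeta)=\frac1{2\pi}\int_0^{2\pi}
  e^{-\ii(k-1)\theta}h(e^{\ii\theta}\zeta)\,\dd\theta.
\]
Since $\varphi$ is circular, $\Pi$ is a contraction of
$L^2(e^{-\varphi})$. It fixes $v$ and maps entire functions into
$\mathcal H_{k-1}$. Thus $v-\Pi F\in\mathcal H_{k-1}$, and
$\dist(v,\mathcal H_{k-1})^2\le\|\Pi F\|^2\le1/\kappa$.

\step{Step 2: The projection of $v$ onto $\mathcal H_{k-1}$.}
For $q\in\mathcal H_{k-1}$ with $\|q\|\le1$,
\[
  |\langle v,q\rangle|^2=|\langle f,sq\rangle|^2\le m_{k-1}.
\]
So the projection has squared norm at most $m_{k-1}$. By Pythagoras'
theorem, $\|sf\|^2\le m_{k-1}+1/\kappa$.
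\end{proof}

\subsection{Monotone Slices}

\begin{proposition}[Slices of circular psh functions]\label{prop:slice}
Let $\Phi,\Psi$ be circular and psh on $\C\times\C^n$, with
$\Phi\not\equiv-\infty$. Then
\[
  \int_{\C^n}e^{-\Phi(s,z)}\,\mathbf 1_{\{\Psi(s,z)\le0\}}\,\dd z
  \in[0,\infty]
\]
is a nonincreasing function of $|s|$.
\end{proposition}

\begin{proof}
\textit{Step 1: Smooth weights.}
Suppose $\Phi$ is smooth, and put
$I(s)=\int e^{-\Phi(s,z)-\epsilon|z|^2}\dd z$. Since $\Phi\ge\Phi(0)$,
this function is bounded and continuous. Rotating $z$ shows that it is
radial. In the notation of Lemma~\ref{lem:mom},
\[
  \|s^k\|^2=\pi\int_0^\infty t^ke^{-\kappa t}I(\sqrt t)\,\dd t
  =\frac{\pi\,k!}{\kappa^{k+1}}\;
  \E\,I\bigl(\sqrt{\Gamma_{k+1}/\kappa}\bigr).
\]
The lemma says that the last expectation is nonincreasing in $k$, for
each $\kappa$. If $k=\lfloor\kappa r^2\rfloor$ and $\kappa\to\infty$, then
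$\Gamma_{k+1}/\kappa\to r^2$ in probability, so the expectation tends to
$I(r)$. Hence $I(r)\ge I(r')$ for $0\le r\le r'$.

\step{Step 2: Approximation.}
A general circular psh function $\Phi\not\equiv-\infty$ is the pointwise
decreasing limit of its convolutions with radial mollifiers. These are
smooth, circular and psh. By monotone convergence, the conclusion of
Step~1 holds without smoothness. Apply it to
$\max(\Phi,-L)+m\max(\Psi,0)$. Let $m\to\infty$ by dominated convergence,
and then let $L\to\infty$ and $\epsilon\to0$ by monotone convergence.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:mod} and
Corollary~\ref{cor:mod}}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
By Gelfand's formula, $\ln\rho(A)$ is the decreasing limit of the psh
functions $2^{-m}\ln\|A^{2^m}\|$. So $\ln\rho$ and $\rho$ are psh
\citep{vesentini1968}. The exterior power $\wedge^kA$ is a homogeneous
polynomial in $A$, and $\rho_k(A)=\rho(\wedge^kA)$. Thus each $\rho_k$ is
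circular and psh.

Suppose first that $X=\mathcal L(Z)$, where $\mathcal L$ is complex-linear
and $Z\in\C^n$ has density $e^{-V}\mathbf 1_{\{V_1\le0\}}$ with $V,V_1$
circular and psh. The theorem is then Proposition~\ref{prop:slice} for
\[
  \Phi(s,z)=V(z),\qquad
  \Psi(s,z)=\max\Bigl\{V_1(z),\
  \max_{k:\,r_k<\infty}\bigl(\rho_k(\mathcal L(z)+sB)-r_k\bigr)\Bigr\}.
\]
With $V_1=0$, this covers types (i) and (iii).

A radially nonincreasing density on $\C$ is a mixture of uniform laws on
centered disks. So in type (ii) we may write $X_{ij}=R_{ij}Z_{ij}$, where
$Z$ is uniform on the unit polydisk and the radii $R_{ij}\ge0$ are
independent of $Z$. Given the radii, we are in the previous case, with
$V$ constant and $V_1(z)=\max_{i,j}|z_{ij}|-1$. Averaging over the radii
finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mod}]
By Theorem~\ref{thm:mod}, the maximum in (a) is attained at $B=0$. Its
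value follows from the theorem of \citet{kostlan1992}: as a set, the
numbers $N|\lambda_i(X_N)|^2$ are distributed as independent variables
$\Gamma_1,\dots,\Gamma_N$.

For (b), fix $(i,j)$ and condition on $X_{ij}$. The weighted matrix with
its $(i,j)$ entry set to zero is of type (ii) and independent of
$X_{ij}$. Apply Theorem~\ref{thm:mod} to it, with $B=X_{ij}e_ie_j^*$ and
$\sigma=t_{ij}$.
\end{proof}

\section{Failures of Monotonicity}\label{sec:fail}

\subsection{Individual Samples}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(a)]
\textit{Step 1: An exact formula.}
Almost surely the maximal real part is attained by a single, simple
eigenvalue $\lambda_1$. Take a Schur form
\[
  X_N=U\begin{pmatrix}\lambda_1&\tau\\0&S\end{pmatrix}U^*,
\]
with uniformly random phases for the columns of $U$. By the change of
variables in Lemma~\ref{lem:rep}, the eigenvalues, $U$ and the entries
above the diagonal are independent, $U$ is Haar distributed, and those
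entries are i.i.d.\ $\mathcal{CN}(0,1/N)$. In this basis the right
eigenvector is $e_1$ and the left eigenvector is $(1,\ell)$, where
$\ell=\tau(\lambda_1-S)^{-1}$. Writing $v=U^*u=(v_1,\tilde v)$, we get
\[
  M_N'(0)=\Real\bigl[\bar v_1(v_1+\ell\tilde v)\bigr].
\]
The sign does not depend on the length of $v$, so we may replace $v$ by
a standard complex Gaussian vector. Given $\ell$, the expression is then
distributed as $|v_1|(|v_1|+|\ell|\eta)$, with $|v_1|^2$ standard
exponential and $\eta\sim\mathcal N(0,1/2)$ independent of it. Therefore
\[
  \Prob\bigl(M_N'(0)<0\mid\ell\bigr)
  =\int_0^\infty\bigl(1-e^{-|\ell|^2t^2}\bigr)
  \frac{e^{-t^2}}{\sqrt\pi}\,\dd t
  =\frac12\left(1-\frac1{\sqrt{1+|\ell|^2}}\right).
\]

\step{Step 2: Divergence of $|\ell|$.}
Let $s_k$ be the singular values of the triangular matrix
$(\lambda_1-S)^{-1}$. The sum $\sum_ks_k^2$ is at least the sum of the
squared moduli of its diagonal entries. Integrating over $\tau$ gives
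\[
  \E\bigl[e^{-|\ell|^2}\mid\lambda_1,S\bigr]
  =\prod_k\Bigl(1+\frac{s_k^2}N\Bigr)^{-1}
  \le\Bigl(1+\frac1N\sum_{j\ge2}|\lambda_1-\lambda_j|^{-2}\Bigr)^{-1}.
\]
The circular law and $\rho(X_N)\to1$ \citep{rider2003} imply
$\lambda_1\to1$ in probability. So for each $L$,
\[
  \frac1N\sum_{j\ge2}\min\bigl(L,|\lambda_1-\lambda_j|^{-2}\bigr)
  \longrightarrow
  \frac1\pi\int_{|z|<1}\min\bigl(L,|1-z|^{-2}\bigr)\,\dd^2z
\]
in probability. The integral diverges as $L\to\infty$. Hence
$|\ell|\to\infty$ in probability, and Step~1 gives the limit $1/2$.
\end{proof}

\subsection{Three Examples of Size Two}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(b)--(d)]
\textit{Part (b).}
Take $u=e_1$, and write $X=X_2$, $Y_R=M_2(-R)$ and $Y=\Real X_{22}$. On
the polydisk $\mathcal E=\{\max_{i,j}|X_{ij}|\le R/10\}$, the Gershgorin
disks of $X-Re_1e_1^*$ lie within $R/5$ of $0$ and of $-R$. So the
rightmost eigenvalue $\lambda$ is holomorphic in $X$ near $\mathcal E$,
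and
\[
  \lambda=X_{22}+\frac{X_{12}X_{21}}{\lambda+R-X_{11}}
  =X_{22}+\frac{X_{12}X_{21}}R+(\text{terms of degree at least }3).
\]
In particular $Y_R\to Y$ almost surely as $R\to\infty$. Distinct
monomials are orthogonal for the Gaussian measure restricted to
$\mathcal E$. Hence
$\E[\lambda;\mathcal E]=\E[\lambda^2;\mathcal E]=0$, and
\[
  \E[Y_R^2;\mathcal E]=\tfrac12\E[|\lambda|^2;\mathcal E]
  \ge\tfrac12\E\bigl[|X_{22}|^2+R^{-2}|X_{12}X_{21}|^2;\mathcal E\bigr].
\]
Since $|Y_R|\le R+\|X\|$, Gaussian tail bounds give some $\delta>0$ with
\[
  \E(Y_R-Y)=O(e^{-\delta R^2}),\qquad
  \E(Y_R^2-Y^2)\ge\frac1{8R^2}-O(e^{-\delta R^2}).
\]
If $M_2(\sigma)$ were stochastically nondecreasing on $(-\infty,0]$, then
$Y_R$ would dominate its limit $Y$, and we could couple them so that
$Y_R\ge Y$. The Cauchy--Schwarz inequality would give
\[
  \E(Y_R^2-Y^2)\le\bigl(\E(Y_R-Y)\bigr)^{1/2}
  \bigl(\E(|Y_R|+|Y|)^3\bigr)^{1/2}
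  =O(R^{3/2}e^{-\delta R^2/2}),
\]
a contradiction for large $R$.

\step{Part (c).}
The trace has mean zero, so
$\E M=\frac12\E|\Real(\lambda_1-\lambda_2)|$. At $\sigma=0$, the
difference $\lambda_1-\lambda_2$ has density
$\pi^{-1}|z|^2e^{-|z|^2}$, which gives $3/(4\sqrt\pi)$. As
$\sigma\to\infty$, the two real parts converge to those of the diagonal
entries of $X_2$. They stay bounded by $\|X_2\|$, because $\sigma B$ does
not change the Hermitian part. The difference of the diagonal entries has
density $\pi^{-1}e^{-|z|^2}$, so dominated convergence gives
$1/(2\sqrt\pi)$.

\step{Part (d).}
Write
$X=\left(\begin{smallmatrix}t+p&q+h\\q-h&t-p\end{smallmatrix}\right)$
with $t,p,q,h$ i.i.d.\ $\mathcal N(0,1/2)$. The eigenvalues of
$X+\sigma B$ are $t\pm\sqrt D$, where $D=p^2+q^2-(h+\sigma)^2$ is
independent of $t$. Since $p^2+q^2$ is standard exponential,
\[
  \Prob(D>d)=e^{-d}\,\E e^{-(h+\sigma)^2}
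  =2^{-1/2}e^{-\sigma^2/2}e^{-d},\qquad d\ge0.
\]
Thus $\Prob(\rho>r,\,D>0)=e^{-\sigma^2/2}P(r)$, where $P(r)$ does not
depend on $\sigma$. The event $\{t>r/2,\,D>r^2/4\}$ shows that
$P(r)\ge e^{-r^2/2-o(r^2)}$. If $D\le0$, then
$\rho^2=t^2-D\le t^2+(h+\sigma)^2$. So for $r>\sigma$,
\[
  \Prob(\rho>r,\,D\le0)\le e^{-(r-\sigma)^2}=o(P(r)).
\]
These estimates also hold at $\sigma=0$, and the limit follows.
\end{proof}

\section{Discussion}

\subsection{Summary of Results}

In the spiked complex Ginibre model, the rightmost real part and the
spectral radius are both stochastically nondecreasing in $\sigma\ge0$.
The two statements have different ranges of validity. The first extends
to elliptic Gaussian noise and to Hermitian deformations with nonnegative
trace. The second extends to all deformations and to many non-Gaussian
laws, but uses circular symmetry. We do not know whether
Theorem~\ref{thm:real} holds for non-Gaussian entries.

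Theorem~\ref{thm:real} can also be read as a stability statement.
Consider the system $\dot v=(X-D)v$, with $X$ as in \eqref{eq:elliptic}.
Among all deterministic Hermitian damping matrices $D$ of a given trace,
the multiple of the identity maximizes the probability that the system is
stable.

\subsection{Comparison with Prior Work}

The closest result on real parts that we know is due to
\citet[Theorem~1.6]{bouali2027}. For the elliptic ensemble, he computes
the order-$N$ change that a fixed spike $\sigma>0$ causes in the
logarithm of the probability that all real parts are negative. The change
is negative, in agreement with Theorem~\ref{thm:real}. Our theorem does
not give its size, but it holds for every $N$, every threshold, every pair
of nonnegative strengths and every rank.

For moduli, the subharmonicity theorem of \citet{vesentini1968} implies
that $\E f(\ln\rho(X_N+\sigma B))$ is nondecreasing in $|\sigma|$ when
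$f$ is nondecreasing and \emph{convex}. This does not order the
distribution functions. \citet{sniady2002} proved a stochastic comparison
for the \emph{singular values} of shifted Ginibre matrices. It contains
the Ginibre case of Theorem~\ref{thm:mod} for $\rho_N=|\det|$, but
singular values do not determine $\rho_k$ for $k<N$. To our knowledge,
the stochastic comparisons of the spectral radius and of the real parts
are new.

The tools have precedents. The Schur computation in
Lemma~\ref{lem:rep} follows the one behind the eigenvalue density of
\citet[Proposition~1.3]{lz2022}. For $B=0$ and $a=1/2$, formula
\eqref{eq:rep} is a form of the familiar fact that the position marginal
of a Husimi density is a Gaussian smoothing of the position density. The
eigenvector calculation in Section~\ref{sec:fail} follows the Schur method
of \citet{bd2020}.

The idea of combining H\"ormander's estimate with circular symmetry comes
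from the complex Pr\'ekopa theorem of \citet{berndtsson1998}. See also the
correlation inequality for psh functions of \citet{bce2022}. Berndtsson's
theorem on volumes assumes rotation invariance in $z$ for each fixed $s$,
which a shift destroys. For $n=1$, Proposition~\ref{prop:slice} contains
the theorem of \citet{polya1928} that $\{|p|\le1\}$ has area at most $\pi$
for a monic polynomial $p$ of degree $d\ge1$. To see this, take $\Phi=0$
and $\Psi=|s^dp(z/s)|-1$, and compare $s=1$ with $s=0$.

\subsection{Consequences for Spike Irrelevance}

Suppose that $M_N(\sigma_N)$ has the same Gumbel limit as $M_N(0)$, with
the same centering and scaling, for some sequence $\sigma_N\ge0$. By
\eqref{eq:spike}, the convergence then holds uniformly over
$0\le\sigma\le\sigma_N$.

Inequality \eqref{eq:spike} also limits how fast a spike can become
irrelevant. For fixed $\sigma>0$,
\begin{align*}
  \sup_t\bigl[\Prob(M_N(0)\le t)-\Prob(M_N(\sigma)\le t)\bigr]
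  &\ge\sup_t\Prob\bigl(t-\sigma/N<M_N(0)\le t\bigr)\\
  &\ge\bigl(e^{-1}-o(1)\bigr)\,\sigma\sqrt{\frac{2\ln N}N}.
\end{align*}
For the second inequality, take a window of length
$\epsilon(2N\ln N)^{-1/2}$ at the mode of the Gumbel limit of $M_N(0)$,
where the limiting density is $e^{-1}$. Cover it by consecutive intervals
of length $\sigma/N$ and choose the most likely one. Then let
$N\to\infty$, followed by $\epsilon\to0$.

\end{document}
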